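# THE VOLUME REMOVED BY A BINARY ENCODING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a fraction $\rho=2^{-h}<1/2$ of the vertices of the unit $n$-cube is deleted. We prove that the convex hull of the remaining vertices misses only $O(\rho^3h)$ of the volume, with a constant independent of $n$. This order is best possible for every number of deleted vertices with $h\le\sqrt n$. In that range, once $h$ exceeds an absolute constant, it is attained by adding at most $n$ inequalities, with coefficients $0,\pm1$, to the unit bounds. In contrast, for $h\ge2$, the cropping inequalities used by Coppersmith and Lee remove volume at most $(e/h)^h$, even if they overlap.

*Key words and phrases.* 0/1 polytope, volume, integer programming, binary encoding.

## Introduction

We use elementary polyhedral theory (see [12]) and two classical limit theorems, which are stated in Section 1.

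Our starting point is a question of Coppersmith and Lee [3]. To encode $\kappa$ configurations with $n=\lceil\log_2\kappa\rceil$ bits, one must discard $k=2^n-\kappa$ vertices of $H_n=[0,1]^n$, and any $k$ vertices will do. Following Lee and Morris [8], one way to judge the choice is by the volume of the resulting polytope. Coppersmith and Lee minimize this volume over systems of non-overlapping cropping inequalities. When $k/2^n=2^{-h}$ with $h$ an integer, their optimum removes volume $1/h!$.

We ask how much an arbitrary encoding can remove. For $1<h\le\sqrt n$, integer or not, the answer is $h\,8^{-h}$, up to absolute constant factors. Thus the optimum of [3] can be improved by a factor that is superexponential in $h$. The improvement comes from one cardinality inequality. Most of our work goes into showing that no choice of vertices does better, however many facets its hull has.

Other work on deleting vertices concerns the size of the description [2, 6]. The nontrivial facets of the revlex-initial polytopes of [6] are overlapping cropping inequalities, so Proposition 2.1 below applies to them. Dyer, Füredi and McDiarmid [4] determine how many *random* vertices are needed to span most of the cube. Talagrand's convex-distance inequality [15] applies to arbitrary sets of vertices, but it controls distance to the hull rather than membership in it. We know of no earlier determination of the worst-case order of the removed volume.

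Our proof borrows two ideas. The first is to describe a density by its successive conditional means, a discrete form of Föllmer's drift (see [9]). The comparison that results is akin to the strong data-processing inequalities of Ahlswede and Gács [1]. The second is to gain a logarithmic factor by perturbing that drift. This comes from the work of Eldan and J. R. Lee [5] and Lehec [10] on Talagrand's convolution conjecture; see also [13] for the Boolean setting.

## 1. The Problem

Let $1\le k<2^{n-1}$, and put $\rho:=k/2^n$ and $h:=\log_2(1/\rho)$, so that $1<h\le n$. For a set $K$ of $k$ vertices of $H_n$, define
$$\operatorname{loss}(K):=1-\operatorname{vol}\operatorname{conv}(\{0,1\}^n\setminus K).$$
We wish to estimate the largest possible loss, which we denote by $L(n,k)$.

For disjoint sets $S,T$ of coordinates, the *cropping inequality* is
$$\sum_{i\in S}(1-x_i)+\sum_{i\in T}x_i\ge1. \tag{1.1}$$
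Its left side is the $\ell_1$-distance from $x\in H_n$ to a face of codimension $|S\cup T|$. It cuts off the vertices of that face, and volume $1/|S\cup T|!$. In [3], the faces must be at pairwise distance at least 2. For $\rho\le1/4$, an optimal system of that kind has one face for each 1 in the binary expansion $\rho=\sum_j\epsilon_j2^{-j}$, and it removes $\sum_j\epsilon_j/j!$.

Other inequalities help already for $n=5$ and $k=6$. The system of [3] removes $1/3!+1/4!=25/120$. The single inequality $x_1+\dots+x_5\ge2$ also cuts off six vertices and leaves an integral polytope, and it removes $27/120$.

Cardinality inequalities also explain the exponent 3. A coordinate of a random vertex has variance $1/4$, and a coordinate of a random point of $H_n$ has variance $1/12$. A cut that is $\tau$ standard deviations out for the vertices is therefore $\sqrt3\,\tau$ standard deviations out for the volume.

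**Notation:** The letters $c,C$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute. We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. Note that $\Phi(u)\ge\frac12+\frac13\min(u,1)$ for $u\ge0$.

Let $R$ be a sum of independent mean-zero variables, each at most $b>0$ in absolute value, and let $s$ be its standard deviation. For $s>0$, the Berry–Esseen theorem (with any constant at most 1, see [14]) gives
$$|\Pr(R\le u)-\Phi(u/s)|\le b/s\quad\text{for all }u. \tag{1.2}$$
It follows that, for all $s\ge0$,
$$\Pr(R\le6b)\ge\frac12+\frac b{3s+6b}. \tag{1.3}$$
Indeed, if $s\ge4b$, apply (1.2) with $u=4b$. If $s<4b$, Cantelli's inequality $\Pr(R\ge u)\le s^2/(s^2+u^2)$, valid for $u>0$, shows that the left side exceeds $2/3$.

We also use Cramér's theorem [11, Chapter VIII]. Let $\xi_1,\xi_2,\dots$ be independent copies of a bounded symmetric variable of variance 1. There is a $\delta>0$ such that, for large $N$ and $0\le u\le\delta\sqrt N$,
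$$\Pr(\xi_1+\dots+\xi_N\ge u\sqrt N)=(1-\Phi(u))\,e^{O(1+u^4/N)}. \tag{1.4}$$
Symmetry removes the cubic term of the Cramér series. The usual statement, for $u=o(\sqrt N)$, gives this uniform one by a subsequence argument. We apply it to just two distributions, so its constants are absolute.

## 2. The Solution

We first bound what cropping inequalities can achieve. Next come four lemmas about an arbitrary set $K$. We then give the construction, as PROCEDURE 1, and prove the upper and lower bounds in Theorem 2.7.

**Proposition 2.1.** *Let $h\ge2$. Any system of cropping inequalities that cuts off exactly $k$ vertices removes volume at most $(e/h)^h$ from $H_n$.*

*Proof.* For a set $K$ of vertices of any density $\rho\in[0,1]$, let $D_K(x)$ be the least $\ell_1$-distance from $x$ to a face with all of its vertices in $K$. Put $D_\emptyset=\infty$. Fix $\lambda=2^a\ge2$. We show by induction on $n$ that
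$$\int_{H_n}e^{-\lambda D_K}\le\rho^a .$$
The case $n=0$ is clear.

Let $K_0,K_1$ be the sections of $K$ in the last coordinate, with densities $\rho_0\ge\rho_1$, say. Let $f_0,f_1,f_*$ be the functions $e^{-\lambda D}$ on $H_{n-1}$ belonging to $K_0$, $K_1$ and $K_0\cap K_1$. Since $f_*\le\min(f_0,f_1)$, at last coordinate $u$ we have
$$\begin{aligned}e^{-\lambda D_K}&=\max\{f_*,\,e^{-\lambda u}f_0,\,e^{-\lambda(1-u)}f_1\}\\&\le f_*+e^{-\lambda u}(f_0-f_*)+e^{-\lambda(1-u)}(f_1-f_*).\end{aligned}$$
The integral over $u$ is at most $(f_0+f_1+(\lambda-2)f_*)/\lambda\le(f_0+(\lambda-1)f_1)/\lambda$. By induction, the full integral is at most
$$\frac{\rho_0^a+(2^a-1)\rho_1^a}{2^a}\le\Big(\frac{\rho_0+\rho_1}2\Big)^a .$$
The last inequality holds because $(z+\rho_1)^a-z^a$ is nondecreasing in $z$.

Every removed point has $D_K<1$, where $K$ is the set of vertices cut off. So the removed volume is at most $e^\lambda\rho^a=e^\lambda\lambda^{-h}$. Take $\lambda=h$. □

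For $h\ge2$, the system of [3] removes at least $1/\lceil h\rceil!$. By Stirling's formula, allowing overlaps and even fractional vertices thus gains at most a factor $O(h^{3/2})$.

For the upper bound on $L(n,k)$, we rescale the cube to $Q:=[-1,1]^n$, with volume normalized to 1. Fix $K\subset\{-1,1\}^n$ of density $\rho$. Let $B$ be the part of $Q$ outside the convex hull of the other vertices. For $x\in Q$, let
$$P_x(\sigma):=\prod_i\frac{1+x_i\sigma_i}2,\qquad F(x):=P_x(K).$$
Thus $P_x$ is the product distribution on vertices $\sigma$ with mean $x$. The function $F$ is affine in each coordinate, and $\int_QF=\rho$.

Say that $x'\in Q$ is *near* $x$ if $\|x'-x\|_1\le4000$ and $1\pm x_i'\le100(1\pm x_i)$ for all $i$ and both signs. Define the compact set
$$G:=\{x\in Q:\ F(x')\ge1/2\text{ for some }x'\text{ near }x\}.$$

Each point $x\in B$ lies on the boundary of a halfspace whose vertices are all in $K$. That halfspace can have very small $P_x$-probability, so $x$ need not be in $G$. The next lemma deals with this difficulty.

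**Lemma 2.2.** $\operatorname{vol}B\le289\operatorname{vol}G$.

*Proof.* Let $x\in B\setminus G$. Choose $a$ so that $a\cdot\sigma\ge a\cdot x$ implies $\sigma\in K$. After reflecting and permuting coordinates, assume $a_1\ge\dots\ge a_n\ge0$. Put $p_i=(1+x_i)/2$, $\beta_i=(1+\sigma_i)/2$ and $S=\sum a_i(\beta_i-p_i)$. Then $S\ge0$ implies $\sigma\in K$.

Let $T$ be the shortest initial segment of the coordinates with $\sum_T\min(p_i,1-p_i)\ge18$, and let $b=\min_Ta_i$. If there is no such segment, let $T$ contain every coordinate and let $b=0$. Split $T$ into $T_0=\{i\in T:p_i<1/100\}$ and $T_1=T\setminus T_0$, and set
$$D_0=\sum_{T_0}a_ip_i,\quad D_1=\sum_{T_1}a_i(1-p_i),\quad Y=\sum_{T_0}a_i\beta_i,\quad R=\sum_{i\notin T}a_i(\beta_i-p_i).$$
Then $D_0+D_1\ge18b$, and the terms of $R$ are at most $b$ in absolute value. Let $s$ be the standard deviation of $R$ under $P_x$.

Define $x'$ by replacing $p_i$ with $\min(1,100p_i)$ for $i\in T$. Each of these $p_i$ changes by at most $99\min(p_i,1-p_i)$, so $\|x'-x\|_1\le2\cdot99\cdot18.5$ and $x'$ is near $x$. Hence
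$$P_{x'}(S\ge0)<1/2. \tag{2.1}$$
Under $P_{x'}$, we have $S=Y-D_0+D_1+R$, where $Y\ge0$ has mean $100D_0$ and is independent of $R$. By (1.3), $R\ge-6b$ with probability at least $1/2$; this is trivial if $b=0$. So (2.1) forces $D_1<D_0+6b$. It follows that
$$b<D_0/6,\qquad D_1<2D_0 .$$
In particular, $D_0>0$. Let $j\in T_0$ maximize $a_j$. We claim that $a_j\ge4(3D_0+s)$. Suppose not, and note that $\operatorname{Var}Y\le100a_jD_0$ under $P_{x'}$.

**Case 1:** $s\le20D_0$. Then $a_j\le92D_0$. So $S$ has mean at least $99D_0$ and variance at most $9600D_0^2<(99D_0)^2$. Cantelli's inequality contradicts (2.1).

**Case 2:** $s>20D_0$. Then $a_j\le5s$. The variable $\eta=Y/s$ satisfies $\mathbb E\eta=100D_0/s\le5$ and $\mathbb E\eta^2\le10\,\mathbb E\eta$. By Cauchy–Schwarz,
$$\mathbb E\min(\eta,1)\ge\mathbb E\frac\eta{1+\eta}\ge\frac{(\mathbb E\eta)^2}{\mathbb E(\eta+\eta^2)}\ge\frac{\mathbb E\eta}{11}.$$
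Applying (1.2) to $-R$, we get
$$P_{x'}(S\ge0)\ge\mathbb E\,\Phi\Big(\eta-\frac{D_0}s\Big)-\frac bs\ge\frac12+\Big(\frac{100}{33}-\frac12-\frac16\Big)\frac{D_0}s,$$
which again contradicts (2.1). This proves the claim.

Now return to $P_x$, but fix $\sigma_j=1$. Then
$$S\ge a_j-\Big(D_0+\sum_{T_1}a_i(1-\beta_i)+|R|\Big).$$
The bracket has mean at most $D_0+D_1+s\le a_j/4$. By Markov's inequality, changing $x_j$ to 1 makes $F$ at least $3/4$. Since $F(x)<1/2$, we also have $\partial_jF(x)\ge1/8$.

We have shown that, in the original coordinates, $B\setminus G$ is covered by the sets
$$E_{j,\epsilon}:=\{x\in Q:\ \epsilon\,\partial_jF(x)\ge1/8,\ \ F(x)|_{x_j=\epsilon}\ge3/4\},\qquad\epsilon=\pm1 .$$
Membership in $E_{j,\epsilon}$ does not depend on $x_j$. So its subset $E'_{j,\epsilon}$, defined by $1/2\le\epsilon x_j\le3/4$, has one eighth of its volume. Since $|\partial_jF|\le1/2$, we have $F\ge1/2$ on $E'_{j,\epsilon}$, and thus $E'_{j,\epsilon}\subset G$.

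For $x$ interior to $Q$, the functions $(\sigma_j-x_j)/(1-x_j^2)^{1/2}$ are orthonormal under $P_x$. Bessel's inequality for $1_K-F(x)$ gives
$$\sum_j(1-x_j^2)(\partial_jF(x))^2\le1/4 .$$
Each $E'_{j,\epsilon}$ containing $x$ contributes at least $7/1024$ to this sum, so there are at most 36 of them. Hence $\operatorname{vol}(B\setminus G)\le8\cdot36\operatorname{vol}G$. □

**Lemma 2.3.** *If $x\in G$ and $\theta\in[-3,3]^n$, then*
$$\sum_{\sigma\in K}P_x(\sigma)\,e^{-\theta\cdot(\sigma-x)}\ge\frac c{1+\|\theta\|}.$$

*Proof.* Take $x'$ near $x$ with $F(x')\ge1/2$, and work on the support of $P_{x'}$. Let
$$r_i:=\max\Big(0,\ \ln\frac{1+x_i'\sigma_i}{1+x_i\sigma_i}\Big)\in[0,\ln100].$$
This is positive for at most one value of $\sigma_i$. If that value has probability $p$ under $P_x$ and $p'$ under $P_{x'}$, then the $P_{x'}$-mean of $r_i$ is at most $p'(p'-p)/p\le50|x_i'-x_i|$. So $\sum r_i$ has mean and variance $O(1)$.

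Put $W=\theta\cdot(\sigma-x)+\sum r_i$. The sum in the lemma is at least $\sum_{\sigma\in K}P_{x'}(\sigma)e^{-W}$. Under $P_{x'}$, the variable $W$ has mean $O(1)$ and standard deviation at most $\|\theta\|+C$. It is a sum of independent terms, each within 11 of its mean. By (1.3),
$$P_{x'}(W\le C)\ge\frac12+\frac c{1+\|\theta\|}.$$
Since $P_{x'}(K)\ge1/2$, this event meets $K$ in probability at least $c/(1+\|\theta\|)$. □

To each $m\in[-1,1]$ we attach two numbers:
$$(\theta,\alpha):=\begin{cases}(\operatorname{artanh}m,\ \ln\cosh(\operatorname{artanh}m))&\text{if }|m|<\tanh2,\\ (2\operatorname{sgn}m,\ 2-\ln2)&\text{otherwise.}\end{cases}$$
For an absolute constant $\gamma>0$, they satisfy
$$1\pm m\le e^{\pm\theta-\alpha}, \tag{2.2}$$
$$\alpha=\tfrac12\theta^2+O(\theta^4),\qquad\theta m=\theta^2+O(\theta^4),\qquad\theta m-\alpha\ge c\theta^2, \tag{2.3}$$
$$\frac12\int_{-1}^1e^{3(\theta u-\alpha)}\,du\le e^{-\gamma\theta^4}, \tag{2.4}$$
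$$\frac12\int_{-1}^1e^{3(\theta u-\alpha)+\theta^2(1-3u^2)/2}\,du\le e^{C\theta^4}. \tag{2.5}$$

To check these, suppose first that $|\theta|<2$. Then (2.2) is an equality. Taylor expansion and the identity $\theta m-\alpha=\int_0^\theta u\operatorname{sech}^2u\,du$ give (2.3). The left side of (2.4) is $\sinh(3\theta)/(3\theta\cosh^3\theta)$, and
$$\cosh^3\theta-\frac{\sinh3\theta}{3\theta}=\sum_{j\ge2}\Big(\frac{9^j+3}4-\frac{9^j}{2j+1}\Big)\frac{\theta^{2j}}{(2j)!}\ge\frac{\theta^4}5 .$$
The left side of (2.5) is a smooth even function of $\theta$, with constant term 1 and no quadratic term.

If $|\theta|=2$, then (2.2) follows from $1-\tanh2<2e^{-4}$. Also $\theta m-\alpha>1/2$, and the left side of (2.4) is less than $2/3$. The remaining estimates hold by boundedness.

Now let $g$ be a Borel probability density on $Q$, and let $X$ have density $g$. Let $m_i(x)$ be the conditional mean of $X_i$ given $X_1=x_1,\dots,X_{i-1}=x_{i-1}$, taken to be 0 where it is undefined. Attach $\theta_i(x)$ and $\alpha_i(x)$ to $m_i(x)$ as above. These are Borel functions of $x_1,\dots,x_{i-1}$ only. Put
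$$\ell_x(z):=\sum_i\big(\theta_i(x)z_i-\alpha_i(x)\big).$$

**Lemma 2.4.** *For every such density $g$,*
$$\rho\ge\mathbb E\sum_{\sigma\in K}P_X(\sigma)\,e^{-\ell_X(\sigma)} .$$

*Proof.* For fixed $\sigma$, we have $2^nP_X(\sigma)e^{-\ell_X(\sigma)}=\prod_i(1+X_i\sigma_i)e^{\alpha_i-\theta_i\sigma_i}$. By (2.2), the $i$th factor has conditional mean at most 1 given $X_1,\dots,X_{i-1}$. So the product has mean at most 1. Sum over $\sigma\in K$. □

Where $g(x)>0$, define
$$d(x):=1+\tfrac13\ln g(x)-\ell_x(x),\qquad\Gamma(x):=\tfrac32\sum_i(1-x_i^2)\,\theta_i(x)^2 .$$

**Lemma 2.5.** *Let $t$ exceed a suitable absolute constant, and put $\Delta:=\min(t^2,t^4/n)$. Suppose that the nonzero values of $g$ lie between $e^{3t^2/2-4t}$ and $e^{3t^2/2}$. Then, with probability at least $1/2$, the point $x=X$ satisfies*
$$d\ge c\Delta,\qquad\|\theta\|\le Ct,\qquad\theta\cdot x\ge t^2-C(t+d),\qquad\Gamma\le t^2+C(t+d).$$

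We call such points *typical* for $g$.

*Proof.* Let $q=\sum\theta_i^4$. Integrating over $x_n,\dots,x_1$ in turn, (2.4) gives $\int_Qe^{3\ell_x(x)+\gamma q}\le1$. Treat (2.5) in the same way. Since $e^{3\ell_x(x)}=g\,e^{3-3d}$ where $g>0$, we obtain
$$\mathbb E\,e^{3-3d+\gamma q}\le1,\qquad\mathbb E\,e^{3-3d+\Gamma-\|\theta\|^2-Cq}\le1 . \tag{2.6}$$
By Markov's inequality, except with probability at most $2e^{-3}$,
$$0\le\gamma q\le3d,\qquad\Gamma\le\|\theta\|^2+Cd. \tag{2.7}$$

Jensen's inequality and the first part of (2.6) give $\mathbb E\,\ell_X(X)\le\frac13\mathbb E\ln g(X)\le t^2/2$. On the other hand, by (2.3),
$$\mathbb E\,\ell_X(X)=\sum_i\mathbb E(\theta_im_i-\alpha_i)\ge c\,\mathbb E\|\theta\|^2 .$$
The terms $\theta_i(X_i-m_i)$ are martingale differences, so $\mathbb E(\theta\cdot(X-m))^2\le\mathbb E\|\theta\|^2\le Ct^2$. Hence, except with probability at most $1/4$,
$$\|\theta\|\le Ct,\qquad|\theta\cdot(x-m)|\le Ct. \tag{2.8}$$

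Suppose that (2.7) and (2.8) hold. By (2.3),
$$\ell_x(x)=\tfrac12\|\theta\|^2+O(t+d),\qquad\theta\cdot x=\|\theta\|^2+O(t+d).$$
The hypothesis on $g$ gives $\ell_x(x)=t^2/2+O(t+d)$. Thus $\|\theta\|^2=t^2+O(t+d)$, and the bounds on $\theta\cdot x$ and $\Gamma$ follow. Moreover, as $t$ is large, either $d\ge ct^2$ or $\|\theta\|^2\ge t^2/2$. In the second case, $Cd\ge q\ge\|\theta\|^4/n\ge t^4/(4n)$. So $d\ge c\Delta$ in both cases. □

We return to $H_n$ for the construction. A cardinality inequality removes the volume, and cropping inequalities then correct the number of vertices. As in [3], we keep the cropped faces at pairwise distance at least 2.

**PROCEDURE 1**

Assume that $h\ge10$ and $4\log_2(n+1)+2\le n/2$. Put $N:=\lfloor n/2\rfloor$.

**Step 1.** Impose
$$x_1+\dots+x_N\ge r, \tag{2.9}$$
where $r$ is the largest integer for which this cuts off at most $k$ vertices. Call the vertices that satisfy (2.9) *survivors*. Let $k_1$ be the number of vertices still to be cut off.

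**Step 2.** Choose a prefix-free binary code whose $i$th word has length $\lceil2\log_2(i+1)\rceil$, for $1\le i\le n$. It exists by Kraft's inequality. Write every bit twice, and let $U_i$ be the face on which the coordinates $N+1,N+2,\dots$ begin with the $i$th doubled word.

**Step 3.** For $i=1,2,\dots$, as long as $k_i>0$, do the following. Starting from $U_i$, fix free coordinates to 1, one at a time, until the face contains at most $k_i$ survivors. Impose the cropping inequality of this face. Subtract its number of survivors from $k_i$ to get $k_{i+1}$.

**Lemma 2.6.** PROCEDURE 1 *imposes at most $n$ inequalities. Together with the unit bounds, they define an integral polytope with exactly $2^n-k$ vertices.*

*Proof.* At least half of all vertices survive, and survival depends only on the first $N$ coordinates. So $U_i$ contains at least $2^n/(8(i+1)^4)$ survivors. Since $\rho\le2^{-10}$, this is at least $2^{1-i}k$.

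Suppose inductively that $0<k_i\le2^{1-i}k$. Then $U_i$ has at least $k_i$ survivors. Fixing a coordinate to 1 keeps at least half of them, and fixing all free coordinates leaves one. So the $i$th cropped face has between $k_i/2$ and $k_i$ survivors, and $k_{i+1}\le k_i/2$. As $k_1<2^{n-1}$, at most $n-1$ faces are cropped. They are disjoint, so exactly $k$ vertices are cut off in all.

Let $\Pi_0$ be the part of $H_n$ satisfying (2.9). Write the $i$th cropping inequality as $\lambda_i(x)\ge1$, and let $\Pi_i$ be the part of $\Pi_0$ satisfying it. In the two-row matrix of these inequalities, each column has at most one $+1$ and at most one $-1$. The matrix is therefore totally unimodular, so $\Pi_0$ and each $\Pi_i$ are integral.

Distinct doubled words disagree in at least two positions, so $\lambda_i+\lambda_j\ge2$ on $H_n$ for $i\ne j$. Let $x$ be a vertex of the final polytope, and let $\Pi'$ be the smallest face of $\Pi_0$ containing it. If $\lambda_i(x)=\lambda_j(x)=1$, then $\lambda_i+\lambda_j$ attains its minimum over $\Pi'$ at a relative interior point. It is then constant on $\Pi'$, so the equations $\lambda_i=1$ and $\lambda_j=1$ are equivalent there. Hence $x$ is determined by $\Pi'$ and at most one cropping equation. It is thus a vertex of some $\Pi_i$ with $i\ge0$, and it is integral. □

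**Theorem 2.7.** *There are positive absolute constants $c,C,c_0,h_0$ such that the following hold for $1\le k<2^{n-1}$.*

1. *Every set $K$ of $k$ vertices has $\operatorname{loss}(K)\le C\rho^3h\,e^{-ch^2/n}$.*
2. *If $h_0\le h\le c_0n$, then* PROCEDURE 1 *applies, and it removes volume at least $c\rho^3h\,e^{-Ch^2/n}$.*
3. *If $h\le\sqrt n$, then $c\rho^3h\le L(n,k)\le C\rho^3h$.*

*Proof of (1).* We work in $Q$. By Lemma 2.2, it suffices to bound $v:=\operatorname{vol}G$. Since $h^2/n\le h$, the bound is immediate if $v\le\rho^4$, or if $h$ is below any fixed constant. Lemma 2.3 with $\theta=0$ gives $F\ge c$ on $G$, so $v\le C\rho$.

We may therefore write $v=e^{-3t^2/2}$, where $t$ is large and $t^2=\Theta(h)$. Then $\Delta\ge ch^2/n$, and it is enough to prove
$$\rho\ge c\,t^{-2/3}v^{1/3}e^{c\Delta}. \tag{2.10}$$

*The first density.* Take $g=1_G/v$, so that $e^{-\ell_x(x)}=v^{1/3}e^{d(x)-1}$ on $G$. Since $\ell_x(\sigma)=\ell_x(x)+\theta\cdot(\sigma-x)$, Lemmas 2.3 and 2.4 give
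$$\rho\ge c\,t^{-1}v^{1/3}\,\mathbb E\big[e^{d(X)}\,1_{\{X\text{ typical}\}}\big].$$
A typical point with $d>t$ has $d\ge t/2+c\Delta$. If such points have volume at least $v/4$, then (2.10) follows. Otherwise, by Lemma 2.5, the set $A\subset G$ of typical points with $d\le t$ has volume at least $v/4$. On $A$,
$$\|\theta\|\le Ct,\qquad\theta\cdot x\ge t^2-Ct,\qquad\Gamma\le t^2+Ct. \tag{2.11}$$
So far we are short of (2.10) by a factor $t^{1/3}$. We recover it by using about $t$ displaced copies of $A$.

*The displacement.* For each integer $0\le j\le t$, define $y=\Psi_j(x)$ on $Q$ by
$$y_i:=x_i-(1-x_i^2)w_i,\qquad w:=\frac{3j}{2t^2}\,\theta(x).$$
Here $|w_i|\le3/t\le1/4$, and $\|w\|\le C$ on $A$. With $x_1,\dots,x_{i-1}$ fixed, $x_i\mapsto y_i$ is an increasing bijection of $[-1,1]$, with derivative $1+2w_ix_i$. So $\Psi_j$ is a Borel bijection of $Q$ with a Borel inverse.

Substitute one coordinate at a time, and use the inequality $1+u\ge e^{u-u^2}$ for $|u|\le1/2$. By (2.11),
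$$\operatorname{vol}\Psi_j(A)=\int_A\prod_i(1+2w_ix_i)\ge\int_Ae^{2w\cdot x-4\|w\|^2}\ge c_1ve^{3j}$$
for an absolute constant $c_1>0$. Choose Borel sets $A_j\subset\Psi_j(A)$ of volume exactly $c_1ve^{3j}$.

*The second density.* Put
$$f:=\max_j\,e^{-3j}1_{A_j},\qquad Z:=\int_Qf,\qquad\tilde g:=f/Z .$$
Since $f\le\sum_je^{-3j}1_{A_j}\le2f$, we have $Z=\Theta(tv)$. In particular $v\le Z\le e^tv$, so Lemma 2.5 applies to $\tilde g$ with the same $t$. We mark the quantities belonging to $\tilde g$ with tildes.

Let $y$ be typical for $\tilde g$. Take $j$ with $f(y)=e^{-3j}$, and take $x\in A$ with $y=\Psi_j(x)$. Write $\theta=\theta(x)$, $\tilde\theta=\tilde\theta(y)$ and $\tilde d=\tilde d(y)$. By definition,
$$\tilde\ell_y(y)=1-j-\tfrac13\ln Z-\tilde d .$$
Since $|x_i-y_i|\le3/t$, we have $1-x_i^2\le1-y_i^2+6/t$. Using $2\theta_i\tilde\theta_i\le\theta_i^2+\tilde\theta_i^2$, then (2.11) and Lemma 2.5, we find
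$$\begin{aligned}\tilde\ell_y(x)-\tilde\ell_y(y)&=\frac{3j}{2t^2}\sum_i(1-x_i^2)\theta_i\tilde\theta_i\\&\le\frac j{2t^2}\Big(\Gamma(x)+\tilde\Gamma(y)+\frac9t\|\tilde\theta\|^2\Big)\le j+C+\frac{C\tilde d}t .\end{aligned}$$
When these two formulas are added, the terms $j$ cancel. As $t$ is large and $\tilde d\ge c\Delta$,
$$\tilde\ell_y(x)\le C-\tfrac13\ln Z-c\Delta . \tag{2.12}$$

For $\sigma_i=\pm1$, we have the identity $1+y_i\sigma_i=(1+x_i\sigma_i)\big(1-w_i(\sigma_i-x_i)\big)$. Hence
$$P_y(\sigma)\ge P_x(\sigma)\,e^{-w\cdot(\sigma-x)-4\|w\|^2}.$$
Apply Lemma 2.3 at $x\in G$ to the vector $\tilde\theta+w\in[-3,3]^n$, whose norm is at most $Ct$. With (2.12), this gives
$$\sum_{\sigma\in K}P_y(\sigma)e^{-\tilde\ell_y(\sigma)}\ge c\,e^{-\tilde\ell_y(x)}\sum_{\sigma\in K}P_x(\sigma)e^{-(\tilde\theta+w)\cdot(\sigma-x)}\ge c\,t^{-1}Z^{1/3}e^{c\Delta}.$$
This holds with $\tilde g$-probability at least $1/2$. Since $Z\ge ctv$, Lemma 2.4 for $\tilde g$ yields (2.10).

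*Proof of (2).* Take $h_0$ large and $c_0$ small. Then $n\ge h_0$ is large, so the procedure applies. Since $\rho<1/2$, we have $r\le N/2$. Put $\tau:=(N-2r)/\sqrt N\ge0$.

By the maximality of $r$, a random vertex satisfies $x_1+\dots+x_N\le r$ with probability greater than $\rho$. Hoeffding's inequality [7] bounds this probability by $e^{-\tau^2/2}$, so $\tau^2\le2h$. For small $c_0$, both $\tau$ and $\sqrt3\,\tau$ are thus in the range of (1.4). Applied to random signs, (1.4) gives
$$p:=1-\Phi(\tau)\ge\rho\,e^{-C(1+h^2/n)}.$$
Applied to uniform variables, it shows that (2.9) alone removes volume at least
$$\big(1-\Phi(\sqrt3\,\tau)\big)\,e^{-C(1+h^2/n)} .$$
For $u\ge0$, we have $1-\Phi(u)=\Theta\big(e^{-u^2/2}/(1+u)\big)$. Therefore
$$1-\Phi(\sqrt3\,\tau)=\Theta\big(p^3(1+\tau)^2\big)=\Theta\big(p^3\ln(1/p)\big).$$
The function $p^3\ln(1/p)$ is increasing on $(0,1/2]$. Substituting the lower bound on $p$ proves (2).

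*Proof of (3).* The upper bound follows from (1). The lower bound follows from (2) and Lemma 2.6, unless $h<h_0$ or $c_0n<h\le\sqrt n$. In those cases $h$ is bounded by an absolute constant. We then choose $K$ to contain the vertices of a face of codimension $\lceil h\rceil$, which gives $\operatorname{loss}(K)\ge1/\lceil h\rceil!\ge c$. □

**Remark:** The range in (3) has the right order: by (1), $L(n,k)=o(\rho^3h)$ whenever $h/\sqrt n\to\infty$. We have not determined the best constants, and we make no claim of sharpness for $h>c_0n$.
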